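\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\mupl}{\mu_{\mathrm{PL}}}

\begin{document}

\title{On the Convergence of Policy Gradient for the LQG Problem:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Fallah, Toso, and Anderson that model-free policy gradient (PG), run over controllers with $p$ steps of input-output memory, solves the linear quadratic Gaussian (LQG) problem up to an error that is geometrically small in $p$. We give a short, self-contained proof with the same bounds on the history length, smoothing radius, sample size, and number of iterations. In the frequency domain, truncating the history only multiplies the feedback gain by a matrix close to the identity. The finite- and infinite-history costs are therefore averages of one rational function that does not depend on $p$. Stability, smoothness, and the truncation bounds for the cost and its gradient all follow at once. We also prove that if the gradient-dominance constant holds on a sublevel set, then with high probability the algorithm never leaves that set.
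\end{abstract}

\section{Introduction}

Policy gradient (PG) methods tune a controller from evaluations of its cost. For the linear quadratic regulator (LQR), Fazel \emph{et al.}~\cite{fazel} proved that they converge globally, because the cost is gradient dominated in the sense of Polyak~\cite{polyak}. For the linear quadratic Gaussian (LQG) problem over dynamic controllers, the cost can have suboptimal stationary points~\cite{tang}, although Zheng and Tang~\cite{zheng} recently ruled out suboptimal local minima in the full-order, continuous-time case.

Another approach is to feed back a window of past inputs and outputs. Sadamoto and Tanaka~\cite{sadamoto} prove convergence to approximately stationary points over such policies. Fallah, Toso, and Anderson~\cite{fta} restrict the policies to a state-feedback gain composed with a truncated Kalman filter. Their main result~\cite[Thm.~2]{fta} states that a one-point zeroth-order method then finds a near-optimal controller. Toso \emph{et al.}~\cite{multitask} extend this framework to multiple tasks, importing its landscape properties from~\cite{fta}. We know of no other proof of the theorem.

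Much of the proof in~\cite{fta} is spent on truncation. It stacks the state and its estimate, analyzes a delayed companion matrix, bounds second moments, couples two noisy trajectories, and then couples their derivatives. Smoothness is imported from a separate perturbation analysis of the LQR. We show that none of these steps is needed.

\medskip
\noindent\textbf{Contributions.}

\noindent$\bullet$ We write the costs for all history lengths as averages of a single rational function. The Lipschitz continuity of this function and its gradient replaces the truncation and smoothness analysis of~\cite{fta} (Lemma~\ref{lem:trunc}).

\noindent$\bullet$ We deduce the convergence theorem with its original numerical constants and a wider range of step sizes (Theorem~\ref{thm:main}). Beyond calculus and basic linear systems theory, we use only the textbook properties of the Kalman filter and McDiarmid's inequality. No result of~\cite{fta}, or of the PG literature, is assumed.

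\noindent$\bullet$ The constants in~\cite[Thm.~2]{fta} depend on the controller, so they must be read as bounds either along the run or on a sublevel set. We prove the theorem under both readings. The second needs an invariance argument that is not given in~\cite{fta} (Theorem~\ref{thm:sub}).

\medskip
Table~\ref{tab} compares the two proofs. The individual tools are known. Small-gain and $\mathcal H_2$ arguments are standard for truncated controllers~\cite{sls,ren}; what we add is one integrand that also controls the gradients, uniformly in $p$. Our proof of gradient dominance is that of~\cite{fazel}, written with Lyapunov equations as in~\cite{bu}. The smoothing identity is from~\cite{fkm}, and the descent step is the usual one for biased gradients~\cite{stich}.

\begin{table}[ht]
\centering
\caption{Ingredients of the convergence proof.}
\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Ingredient} & \textbf{Fallah \emph{et al.}~\cite{fta}} & \textbf{This work}\\
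\midrule
Finite-history stability & Companion matrix and moment bounds (Lemmas 1, 2) & Lemma~\ref{lem:trunc}\\
Cost and gradient truncation & Two trajectory couplings (Lemma 3) & Lemma~\ref{lem:trunc}\\
Smoothness & Cited (Lemma 6) & Lemma~\ref{lem:trunc}\\
Gradient formula and dominance & Cited formula, advantage function (Lemmas 4, 5) & Lemma~\ref{lem:pl}\\
Estimation error & Matrix concentration & Lemma~\ref{lem:zo}\\
Invariance of the sublevel set & Not treated & Theorem~\ref{thm:sub}\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Notation.} We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\underline\sigma$ for the least singular value, and $M^{\mathsf H}$ for the conjugate transpose. A matrix is Schur if its eigenvalues lie in the open unit disk.

\section{Problem Formulation}

The setting is that of~\cite{fta}. The plant and the cost are
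\begin{equation*}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad
J=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}\big(y_t^\top Qy_t+u_t^\top Ru_t\big),
\end{equation*}
with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, $y_t\in\mathbb R^{n_y}$, $Q\succeq0$, and $R\succ0$. The noises $w$ and $v$ are independent, white, and Gaussian, with zero mean and covariances $W\succeq0$ and $V\succ0$.

\begin{assumption}\label{ass:plant}
Throughout, $(A,B)$ is controllable, $(A,C)$ is observable, and $(A,W^{1/2})$ is stabilizable.
\end{assumption}

Let $\tilde\Sigma$ be the stabilizing solution of the filter Riccati equation and $L=\tilde\Sigma C^\top(C\tilde\Sigma C^\top+V)^{-1}$ the Kalman gain. With $\tilde A=(I-LC)A$ and $\tilde B=(I-LC)B$, the filter has the two equivalent forms
\begin{equation}\label{eq:filter}
\hat x_{t+1}=\tilde A\hat x_t+\tilde Bu_t+Ly_{t+1}=A\hat x_t+Bu_t+\nu_{t+1},
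\end{equation}
where $\nu_{t+1}:=L\big(y_{t+1}-C(A\hat x_t+Bu_t)\big)$.

We use the following textbook facts~\cite{am}. The matrix $\tilde A$ is Schur, so $\|\tilde A^p\|\le C_1\rho_1^p$ for some $C_1>0$ and $\rho_1\in(0,1)$. Neither $\nu_t$ nor the error $x_t-\hat x_t$ depends on the inputs. In steady state, $\nu$ is white with covariance $\Sigma_\nu=L(C\tilde\Sigma C^\top+V)L^\top$, while $x_t-\hat x_t$ has covariance $(I-LC)\tilde\Sigma$ and is uncorrelated with $\nu_s$ for $s\le t$. Hence any linear time-invariant feedback from $\hat x$ that stabilizes the second form of~\eqref{eq:filter} has cost
\begin{equation}\label{eq:cost}
J=c_0+\mathbb E\big[\hat x_t^\top\tilde Q\hat x_t+u_t^\top Ru_t\big].
\end{equation}
Here the expectation is in steady state, $\tilde Q=C^\top QC$, and $c_0=\Tr(\tilde Q(I-LC)\tilde\Sigma)+\Tr(QV)$.

A gain $K$ is \emph{stabilizing} if $A_K:=A+BK$ is Schur. We then write $J_\infty(K)$ for the cost of $u_t=K\hat x_t$. As in~\cite{fta}, $K^\star$ is the optimal stabilizing LQG gain. The optimality gap is
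\[
f(K):=J_\infty(K)-J_\infty(K^\star)\ge0.
\]

\subsection{History Representation}

Let $z_{t,p}$ stack $u_{t-1},\dots,u_{t-p}$ and $y_t,\dots,y_{t-p+1}$. Iterating the first form of~\eqref{eq:filter} gives
\begin{equation}\label{eq:hist}
S_pz_{t,p}=\hat x_t-\tilde A^p\hat x_{t-p},\qquad
S_p:=\big[\,\tilde B\ \ \cdots\ \ \tilde A^{p-1}\tilde B\ \ \ L\ \ \cdots\ \ \tilde A^{p-1}L\,\big].
\end{equation}
The finite-history policy is $u_t=\tilde Kz_{t,p}$, with the lifted gain $\tilde K=KS_p$. Its cost is denoted by $J_p$. Fix a compact set $\mathcal C$ of stabilizing gains and a margin $\theta\in(0,1)$, and put
\[
\gamma:=\max\big\{\|(I-\zeta A_K)^{-1}BK\|:\ K\in\mathcal C,\ \zeta\in\mathbb C,\ |\zeta|\le1\big\}.
\]

\begin{assumption}\label{ass:hist}
The pair $(\tilde A,L)$ is reachable with index $p_0$, and the history length satisfies $p\ge p_0$ and $\gamma\|\tilde A^p\|\le\theta$.
\end{assumption}

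This asks no more than the history assumption of~\cite{fta} does at the gains of $\mathcal C$.\footnote{The small-gain condition there, with margin $\theta$, is $C_1C_2C_3\rho_1^p/(1-\rho_2)\le\theta$, where $\|F_K^s\|\le C_2\rho_2^s$ and $\|D_K\|\le C_3$ for $F_K=\left[\begin{smallmatrix}A&BK\\ LCA&\tilde A+BK\end{smallmatrix}\right]$ and $D_K=\left[\begin{smallmatrix}BK\\ BK\end{smallmatrix}\right]$. Both blocks of $F_K^sD_K$ equal $A_K^sBK$, so $\|(I-\zeta A_K)^{-1}BK\|\le C_2C_3/(1-\rho_2)$.}

Since $S_p$ has full row rank, $K\mapsto\tilde K$ is a linear bijection onto a space $\mathcal E_p$ of dimension $d_p=n_un_x$. We identify $K$ with $\tilde K$, and write $f(\tilde K)$ or $\tilde K\in\mathcal C$ accordingly. The symbol $\nabla$ denotes the gradient on $\mathcal E_p$, and $\nabla_K$ the gradient in $K$. They are related by
\begin{equation}\label{eq:chain}
\nabla J=(\nabla_KJ)\,S_p^{\dagger\top},\qquad \nabla_KJ=(\nabla J)\,S_p^\top .
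\end{equation}
Moreover $\|S_p^\dagger\|\le\kappa:=\|S_{p_0}^\dagger\|$, because $S_p$ contains all the columns of $S_{p_0}$.

\begin{lemma}[Truncation and smoothness]\label{lem:trunc}
Under Assumption~\ref{ass:hist}, the finite-history loop is stable for every $K\in\mathcal C$, and $J_p$ and $J_\infty$ are smooth near $\mathcal C$. There are positive constants $C_5,C_6,L_g,J_{\max}$, independent of $p$, such that for all $\tilde K,\tilde K'\in\mathcal C$,
\begin{equation}\label{eq:bounds}
\begin{aligned}
|J_p(\tilde K)-J_\infty(\tilde K)|&\le C_5\rho_1^p, &\qquad
\|\nabla J_p(\tilde K)-\nabla J_\infty(\tilde K)\|_F&\le C_6\rho_1^p,\\
J_p(\tilde K)&\le J_{\max}, &
\|\nabla J_\infty(\tilde K)-\nabla J_\infty(\tilde K')\|_F&\le L_g\|\tilde K-\tilde K'\|_F .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
For $\zeta\in\mathbb C$, a gain $K$, and a complex $n_x\times n_x$ matrix $M$, set
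\[
F=K(I-M),\qquad X=\big(I-\zeta(A+BF)\big)^{-1},\qquad
\phi(\zeta,K,M)=\Tr\big[(\tilde Q+F^{\mathsf H}RF)\,X\Sigma_\nu X^{\mathsf H}\big].
\]
The inverse exists on the compact set $\Omega=\{|\zeta|\le1,\ K\in\mathcal C,\ \|M\|\le C_1,\ \gamma\|M\|\le\theta\}$. Indeed,
\[
I-\zeta(A+BF)=(I-\zeta A_K)\big(I+\zeta(I-\zeta A_K)^{-1}BKM\big),
\]
and the last factor is within $\theta<1$ of $I$. Thus $\phi$ is a rational function of the real and imaginary parts of its arguments, with no pole on $\Omega$. It is smooth near $\Omega$, so $\phi$ and $\nabla_K\phi$ are bounded and Lipschitz on $\Omega$ with a common constant $\Lambda>0$. (We use the spectral norm for $M$ and the Frobenius norm otherwise.) Neither $\phi$ nor $\Omega$ involves $p$.

By~\eqref{eq:filter} and~\eqref{eq:hist}, the finite-history loop is the autoregression
\[
\hat x_{t+1}=A\hat x_t+Bu_t+\nu_{t+1},\qquad u_t=K(\hat x_t-\tilde A^p\hat x_{t-p}).
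\]
With $\zeta$ as the delay variable, its lag polynomial is $I-\zeta(A+BF)$ at $M=\zeta^p\tilde A^p$. This is nonsingular for $|\zeta|\le1$ and $K$ near $\mathcal C$, so the loop is stable. Its transfer functions from $\nu$ to $\hat x$ and to $u$ are $X$ and $FX$. The infinite-history loop is the case $M=0$. By~\eqref{eq:cost} and Parseval's identity,
\begin{equation}\label{eq:parseval}
J_p(K)=c_0+\int\phi(\zeta,K,\zeta^p\tilde A^p)\,dm(\zeta),\qquad
J_\infty(K)=c_0+\int\phi(\zeta,K,0)\,dm(\zeta),
\end{equation}
where $m$ is the uniform probability measure on the unit circle. The integrands are smooth, so we may differentiate in $K$ under the integral. Their third arguments differ by at most $C_1\rho_1^p$. Together with~\eqref{eq:chain}, this gives~\eqref{eq:bounds} with
\[
C_5=\Lambda C_1,\qquad C_6=\kappa\Lambda C_1,\qquad J_{\max}=c_0+\Lambda,\qquad L_g=\kappa^2\Lambda.\qedhere
\]
\end{proof}

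We have kept the names that these constants have in~\cite{fta}. From now on they stand for \emph{any} positive numbers satisfying~\eqref{eq:bounds}, so any sharper estimates of them can be used below.

\subsection{Policy Gradient for the LQG Problem}

For a stabilizing gain $K$, define $\Sigma_K,P_K\succeq0$ by
\[
\Sigma_K=\Sigma_\nu+A_K\Sigma_KA_K^\top,\qquad P_K=\tilde Q+K^\top RK+A_K^\top P_KA_K,
\]
and put $E_K=RK+B^\top P_KA_K$ and $H_K=R+B^\top P_KB$. The gradient-dominance coefficient of~\cite{fta} is
\[
\mu(K):=\frac{\|\Sigma_{K^\star}\|\,\|S_p\|^2}{4\,\underline\sigma(R)\,\underline\sigma^2(\Sigma_K)},
\]
with $\mu(K)=\infty$ if $\Sigma_K$ is singular. It is finite exactly when $(A_K,\Sigma_\nu^{1/2})$ is controllable.

\begin{lemma}[Gradient dominance]\label{lem:pl}
If $K$ and $K'=K+D$ are stabilizing, then
\begin{equation}\label{eq:diff}
f(K')-f(K)=\Tr\big[\Sigma_{K'}\,(D^\top E_K+E_K^\top D+D^\top H_KD)\big].
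\end{equation}
If in addition $\mu(K)<\infty$, then $f(\tilde K)\le\mu(K)\,\|\nabla f(\tilde K)\|_F^2$.
\end{lemma}

\begin{proof}
Expanding in $D$ gives
\[
\tilde Q+K'^\top RK'+A_{K'}^\top P_KA_{K'}-P_K=D^\top E_K+E_K^\top D+D^\top H_KD .
\]
Multiply by $\Sigma_{K'}$ and take the trace. By~\eqref{eq:cost} and the equation for $\Sigma_{K'}$, the left side becomes $J_\infty(K')-c_0-\Tr(P_K\Sigma_\nu)$. This vanishes at $D=0$, so it equals $f(K')-f(K)$, which proves~\eqref{eq:diff}.

Letting $D\to0$ in~\eqref{eq:diff} gives $\nabla_Kf=2E_K\Sigma_K$. Hence $2\underline\sigma(\Sigma_K)\|E_K\|_F\le\|S_p\|\,\|\nabla f\|_F$ by~\eqref{eq:chain}. By completing the square, the matrix in parentheses in~\eqref{eq:diff} is $\succeq-E_K^\top H_K^{-1}E_K$. Taking $K'=K^\star$ and using $H_K\succeq R$ gives $f(K)\le\|\Sigma_{K^\star}\|\,\|E_K\|_F^2/\underline\sigma(R)$. Combining the two bounds proves the claim.
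\end{proof}

\section{Model-free Analysis}

As in~\cite{fta}, the learner can evaluate $J_p$ exactly and knows the projector $\Pi_p=S_p^\dagger S_p$, and hence the space $\mathcal E_p$. Starting from a stabilizing $\tilde K_0\in\mathcal E_p$, the algorithm~\cite[Alg.~1]{fta} computes, for $n=0,\dots,N-1$,
\begin{equation}\label{eq:alg}
G_n=\frac{d_p}{n_sr^2}\sum_{i=1}^{n_s}J_p(\tilde K_n+U_{n,i})\,U_{n,i},\qquad
\tilde K_{n+1}=\tilde K_n-\eta_nG_n .
\end{equation}
The $U_{n,i}$ are independent and uniform on the sphere of radius $r$ in $\mathcal E_p$. The step size $\eta_n$ may depend on all samples drawn so far. Let $\mathcal B_n$ be the closed ball of radius $r$ about $\tilde K_n$ in $\mathcal E_p$, and put
\[
C_7=d_pJ_{\max},\qquad \sigma_r=1/r,\qquad \Delta_n=f(\tilde K_n).
\]

\noindent\textbf{Zeroth-order estimation error:} We use McDiarmid's inequality~\cite{mcd}. It states that if a function $\psi$ of $k$ independent random variables changes by at most $b$ when any one of them is changed, then $\mathbb P(\psi>\mathbb E\psi+t)\le e^{-2t^2/(kb^2)}$ for all $t>0$.

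\begin{lemma}\label{lem:zo}
Condition on the iterations before the $n$th, and suppose $\mathcal B_n\subseteq\mathcal C$. For every $\ell>0$, with probability at least $1-e^{-\ell}$,
\[
\|G_n-\nabla f(\tilde K_n)\|_F\le L_gr+C_6\rho_1^p+\frac{C_7\sigma_r}{\sqrt{n_s}}\big(1+\sqrt{2\ell}\big).
\]
\end{lemma}

\begin{proof}
The ratio of the surface area of $\mathcal B_n$ to its volume is $d_p/r$. By the divergence theorem, $\mathbb EG_n$ is therefore the average of $\nabla J_p$ over $\mathcal B_n$. By~\eqref{eq:bounds}, it lies within $L_gr+C_6\rho_1^p$ of $\nabla f(\tilde K_n)$.

Next, $G_n$ is the mean of $n_s$ independent terms of Frobenius norm at most $C_7\sigma_r$. So $\psi=\|G_n-\mathbb EG_n\|_F$ satisfies $\mathbb E\psi\le(\mathbb E\psi^2)^{1/2}\le C_7\sigma_r/\sqrt{n_s}$. Now apply McDiarmid's inequality with $b=2C_7\sigma_r/n_s$ and $t=C_7\sigma_r\sqrt{2\ell/n_s}$.
\end{proof}

The proof in~\cite{fta} uses a single value of each of $\mupl,L_g,J_{\max},C_5,C_6$ at all the controllers that the algorithm meets. The following definition makes this convention explicit.

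\begin{definition}\label{def:valid}
The constants are \emph{valid along a run} if, for every $n<N$, we have $\mu(K_n)\le\mupl$, and $\mathcal C$ contains both $\mathcal B_n$ and the segment $[\tilde K_n,\tilde K_{n+1}]$.
\end{definition}

In~\cite{fta}, the reachability assumption at $\tilde K_0$ and the extra step-size cap $\eta_n\le\bar\eta_n$ serve only to keep these segments stabilizing and each $\mu(K_n)$ finite. They need not be listed separately here.

\begin{theorem}[Convergence]\label{thm:main}
Let Assumption~\ref{ass:hist} and the bounds~\eqref{eq:bounds} hold on a compact set $\mathcal C$ of stabilizing gains that contains $K^\star$. Let $\epsilon>0$, $\delta\in(0,1)$, and $N\ge2\delta$.\footnote{This excludes only $N=1$ with $\delta>1/2$, where one should use the sample size for $\delta=1/2$. Some such convention is implicit in~\cite{fta}, since for $N=1$ the condition on $n_s$ becomes empty as $\delta\to1$.} Suppose that
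\begin{gather}
3C_6\rho_1^p\le\sqrt{\frac{\epsilon}{24\mupl}},\qquad
r\le\sqrt{\frac{\epsilon}{24\mupl L_g^2}},\qquad
n_s\ge\frac{24C_7^2\,\mupl\,\sigma_r^2\log^2(N/\delta)}{\epsilon},\label{eq:par1}\\
0<\underline\eta\le\eta_n\le\min\Big\{\frac1{L_g},\,2\mupl\Big\},\qquad
N\ge\frac{4\mupl}{\underline\eta}\log\frac{2\Delta_0}{\epsilon}.\label{eq:par2}
\end{gather}
Then, outside an event of probability at most $\delta$, every run of~\eqref{eq:alg} along which the constants are valid satisfies
\begin{equation}\label{eq:goal}
J_p(\tilde K_N)-J_p(K^\star S_p)\le\epsilon+2C_5\rho_1^p .
\end{equation}
\end{theorem}

\begin{proof}
Put $a=\sqrt{\epsilon/(24\mupl)}$ and $\ell=\log(N/\delta)\ge\log2$. By~\eqref{eq:par1}, the bound in Lemma~\ref{lem:zo} is at most
\[
a\Big(1+\frac13+\frac{1+\sqrt{2\ell}}{\ell}\Big)\le a\Big(\frac43+3.2\Big)<\sqrt{21}\,a .
\]
A union bound gives an event $\mathcal G$ of probability at least $1-\delta$ on which, for every $n<N$ with $\mathcal B_n\subseteq\mathcal C$,
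\[
\|G_n-\nabla f(\tilde K_n)\|_F^2\le21a^2=\frac{7\epsilon}{8\mupl}.
\]

By the Lipschitz bound in~\eqref{eq:bounds}, whenever the segment $[\tilde K,\tilde K+Z]$ lies in $\mathcal C$,
\begin{equation}\label{eq:taylor}
f(\tilde K+Z)\le q(\tilde K,Z):=f(\tilde K)+\langle\nabla f(\tilde K),Z\rangle+\tfrac{L_g}{2}\|Z\|_F^2 .
\end{equation}
Suppose that $\mathcal G$ occurs, $\mathcal B_n\subseteq\mathcal C$, and $\mu(K_n)\le\mupl$. Using $\eta_nL_g\le1$, completing the square, and applying Lemma~\ref{lem:pl}, we get
\begin{equation}\label{eq:step}
q(\tilde K_n,-\eta_nG_n)
\le\Delta_n-\frac{\eta_n}{2}\|\nabla f(\tilde K_n)\|_F^2+\frac{\eta_n}{2}\|G_n-\nabla f(\tilde K_n)\|_F^2
\le\Delta_n-\frac{\eta_n}{2\mupl}\Big(\Delta_n-\frac78\epsilon\Big).
\end{equation}
So on $\mathcal G$, a run along which the constants are valid satisfies
\[
\Delta_{n+1}-\tfrac78\epsilon\le\Big(1-\frac{\eta_n}{2\mupl}\Big)\big(\Delta_n-\tfrac78\epsilon\big),\qquad n<N,
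\]
and each factor $1-\eta_n/(2\mupl)$ lies in $[0,1]$.

If $\Delta_0\le\frac78\epsilon$, it follows that $\Delta_N\le\frac78\epsilon$. Otherwise put $\tau=\epsilon/\Delta_0$. By~\eqref{eq:par2}, the product of the factors is at most $e^{-N\underline\eta/(2\mupl)}\le\tau^2/4$, and so
\[
\Delta_N-\tfrac78\epsilon\le\tfrac{\epsilon}{4}\,\tau\big(1-\tfrac78\tau\big)\le\tfrac{\epsilon}{14}.
\]
In both cases $\Delta_N\le\epsilon$. The first bound in~\eqref{eq:bounds}, applied at $\tilde K_N$ and at $K^\star S_p$, gives~\eqref{eq:goal}.
\end{proof}

\noindent\textbf{Discussion:} The conditions~\eqref{eq:par1}, the iteration count in~\eqref{eq:par2}, and the conclusion~\eqref{eq:goal} are those of~\cite[Thm.~2]{fta}. The step sizes allowed there, $\eta_n\le\min\{1/(4L_g),\mupl/2,\bar\eta_n\}$, are included in~\eqref{eq:par2}. This completes the proof of that theorem with the constants used as they are in its original proof.

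One may instead fix the constants in advance on a sublevel set. It must then be shown that the iterates and the queries stay in that set. The usual first-exit argument (see, e.g.,~\cite{fp}) needs the set to be compact. This is not automatic here, since $\Sigma_\nu$ and $\tilde Q$ may be singular. The next theorem shows that the existence of $\mupl$ is all that is needed.

\begin{theorem}[Constants on a sublevel set]\label{thm:sub}
Let $\epsilon>0$, $h=\max\{\Delta_0,\epsilon\}$, $c\ge\frac32h$, and $\mathcal S=\{K\text{ stabilizing}:f(K)\le c\}$. Suppose that $\mu\le\mupl<\infty$ on $\mathcal S$. Then $\mathcal S$ is compact. Moreover, under the hypotheses of Theorem~\ref{thm:main} with $\mathcal C=\mathcal S$, with probability at least $1-\delta$ all iterates and queries lie in $\mathcal S$ and~\eqref{eq:goal} holds.
\end{theorem}

\begin{proof}
\emph{Compactness.} The bound on $\mu$ means that $\Sigma_K\succeq\sigma I$ on $\mathcal S$ for some $\sigma>0$. The gradient $2E_K\Sigma_K$ vanishes at the minimizer $K^\star$, so $E_{K^\star}=0$. Thus~\eqref{eq:diff} gives, for every stabilizing $K$,
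\begin{equation}\label{eq:series}
f(K)=\sum_{t\ge0}\big\|H_{K^\star}^{1/2}(K-K^\star)Y_t\big\|_F^2,\qquad Y_t:=A_K^t\Sigma_\nu^{1/2}.
\end{equation}
On $\mathcal S$ this is at least $\sigma\,\underline\sigma(R)\|K-K^\star\|_F^2$, so $\mathcal S$ is bounded.

Let $K$ be a limit point of $\mathcal S$. Each partial sum in~\eqref{eq:series} is continuous in $K$, so the series at $K$ is at most $c$. Hence $(K-K^\star)Y_t\to0$. Since $Y_{t+1}=A_{K^\star}Y_t+B(K-K^\star)Y_t$ and $A_{K^\star}$ is Schur, $Y_t\to0$. Therefore $A_K$ is Schur on the invariant subspace $\mathcal V$ spanned by the columns of all the $Y_t$.

The pair induced by $(A_K,B)$ on $\mathbb R^{n_x}/\mathcal V$ is controllable. Stabilizing it gives a stabilizing gain $K'$ that agrees with $K$ on $\mathcal V$. This gain has the same $Y_t$ and the same series as $K$, so $K'\in\mathcal S$ and $\Sigma_{K'}$ has range $\mathcal V$. As $\Sigma_{K'}\succ0$, we get $\mathcal V=\mathbb R^{n_x}$ and $K=K'\in\mathcal S$. So $\mathcal S$ is closed.

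\emph{Invariance.} We first claim that, for stabilizing $\tilde K$ and $Z\in\mathcal E_p$,
\begin{equation}\label{eq:exit}
f(\tilde K)<c\ \text{ and }\ q(\tilde K,Z)<c\quad\Longrightarrow\quad[\tilde K,\tilde K+Z]\subseteq\mathcal S .
\end{equation}
Since $\mathcal S$ is closed, there is a largest $s\in[0,1]$ with $[\tilde K,\tilde K+sZ]\subseteq\mathcal S$. By~\eqref{eq:taylor} and the convexity of $q$ in $Z$, we have $f(\tilde K+sZ)\le q(\tilde K,sZ)<c$. So $\tilde K+sZ$ is interior to $\mathcal S$, which forces $s=1$.

Take $Z=-\nabla f(\tilde K)/L_g$ in~\eqref{eq:exit} and~\eqref{eq:taylor}. Since $f\ge0$, we obtain $\|\nabla f\|_F^2\le2L_gf$ wherever $f<c$. Any gain $K\ne K^\star$ close to $K^\star$ has $0<f<c$, and comparing with Lemma~\ref{lem:pl} there gives $2\mupl L_g\ge1$. Hence $L_gr^2/2\le\epsilon/24$ by~\eqref{eq:par1}.

Now suppose that the event $\mathcal G$ from the previous proof occurs and that $\tilde K_n$ is stabilizing with $\Delta_n\le h$, as is the case for $n=0$. For $\|Z\|_F\le r$,
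\[
q(\tilde K_n,Z)\le\Big(\sqrt{\Delta_n}+\sqrt{L_gr^2/2}\Big)^2\le\big(1+24^{-1/2}\big)^2h<c .
\]
So $\mathcal B_n\subseteq\mathcal S$ by~\eqref{eq:exit}. Then~\eqref{eq:step} applies and gives $q(\tilde K_n,-\eta_nG_n)\le\max\{\Delta_n,\frac78\epsilon\}\le h<c$. By~\eqref{eq:exit} and~\eqref{eq:taylor}, the segment $[\tilde K_n,\tilde K_{n+1}]$ lies in $\mathcal S$ and $\Delta_{n+1}\le h$. By induction, the constants are valid along every run in $\mathcal G$, and the proof of Theorem~\ref{thm:main} gives~\eqref{eq:goal} on $\mathcal G$.
\end{proof}

\begin{remark}[The role of $\mupl$]
Reachability at $K_0$ alone does not bound $\mu$ on the sublevel set. Let $B=I$ and $n_y<n_x$, and take $K_0=(s-1)A$ with $s>0$ small. The closed loop $sA$ is Schur. It is reachable from $\Sigma_\nu^{1/2}$, because $(\tilde A,L)$ is reachable and $A=\tilde A+LCA$. By continuity, the gain $-A$ lies in $\mathcal S$ when $s$ is small. Its covariance is the singular matrix $\Sigma_\nu$, so $\mu(-A)=\infty$. The validity of $\mupl$ is therefore a hypothesis, both here and in~\cite{fta}. The later work~\cite{multitask} likewise takes its constants over a bounded set with prescribed stability and reachability margins, which is an instance of our $\mathcal C$.
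\end{remark}

\section{Conclusions and Future Work}

We gave a short proof of the convergence theorem for model-free PG on the history-parameterized LQG problem. The whole effect of finite memory is captured by the substitution $M=\zeta^p\tilde A^p$ in~\eqref{eq:parseval}. What remains is one matrix identity, one scalar concentration bound, and one descent inequality. We also showed that a uniform gradient-dominance constant makes the sublevel set compact and, with high probability, invariant.

Our results do not determine whether the iterates stay in a compact set of stabilizing gains when the sublevel set contains gains with singular covariance. They also retain the assumption of~\cite{fta} that the projector $\Pi_p$ is known. Both points are left for future work.

\end{document}
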